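# GENERIC UNIQUENESS OF THE CANONICAL DECOMPOSITION OF LARGE TALL TENSORS, TO WITHIN ONE TERM OF THE PARAMETER COUNT

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lathauwer's generic uniqueness condition for the canonical decomposition requires that the rank not exceed the greatest dimension. We remove this requirement for a broad family of large tensors and obtain a bound that is optimal to within one term. Let $I\le J\le 2^{I/5}$ and $800J\le K\le (I-1)(J-1)$. We prove that the decomposition of an $(I\times J\times K)$-tensor in $R$ rank-1 terms is generically unique if $R(I+J+K-2)+(I+J-2)\le IJK$. Counting parameters shows that $R(I+J+K-2)\le IJK$ is necessary. For these dimensions we also prove that all secant varieties have the expected dimension, as conjectured by Abo, Ottaviani, and Peterson. Under analogous restrictions, both results hold for tensors of any higher order. The proof does not yield an algorithm.

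**Key words.** multilinear algebra, higher-order tensor, canonical decomposition, generic uniqueness, secant variety

**AMS subject classifications.** 15A69, 14N07

## 1. Introduction.

The rank-1 terms of a tensor can be interpreted as the components of a data set only if the tensor determines them. It is therefore important to know how many terms a tensor of given dimensions can determine. We study this question for tensors that are tall in one mode.

Section 1.1 fixes the terminology. Section 1.2 reviews what is known, and section 1.3 describes our results and notation.

### 1.1. Basic definitions.

DEFINITION 1.1. *A nonzero tensor has* rank 1 *if it is an outer product of vectors. A* canonical decomposition (CANDECOMP) *of a tensor is an expression for it as a sum of as few rank-1 tensors as possible. The number of terms is its* rank.

In the third-order case we write

$$\mathcal T=\sum_{r=1}^R A_r\circ B_r\circ C_r,\qquad A_r\in\mathbb C^I,\quad B_r\in\mathbb C^J,\quad C_r\in\mathbb C^K. \tag{1.1}$$

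DEFINITION 1.2. *Decomposition* (1.1) *is* unique *if every expression for $\mathcal T$ as a sum of at most $R$ rank-1 tensors consists of the same terms. A property holds* generically *if it holds for all component vectors outside a proper algebraic subset.*

We work over $\mathbb C$. The real points of a proper algebraic subset have Lebesgue measure zero, so our sufficient conditions for generic uniqueness also hold over $\mathbb R$.

### 1.2. The canonical decomposition.

Put $m=I+J-2$. Each term of (1.1) has $K+m$ degrees of freedom. Generic uniqueness therefore requires

$$R(K+m)\le IJK. \tag{1.2}$$

De Lathauwer [7, Theorem 2.5] gave the sufficient condition

$$R\le K,\qquad R(R-1)\le I(I-1)J(J-1)/2, \tag{1.3}$$

together with an algorithm and a fourth-order analogue. An error in his genericity argument was pointed out in [9]. For later guarantees for this and related algorithms, see [6, 9, 10].

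When $R\le K$, generic uniqueness itself is well understood. For $I,J\ge3$ it holds precisely when $R\le (I-1)(J-1)$ [2, 4, 13]. Sufficiency follows from the trisecant lemma [3, Proposition 2.6], which we will use in the following form.

THEOREM 1.3. *If $R\le \prod_n I_n-1-\sum_n(I_n-1)$, then the span of $R$ generic rank-1 $(I_1\times\cdots\times I_t)$-tensors contains no rank-1 tensors other than their multiples.*

The case $R>K$ is harder. Let $\sigma_R$ be the closure of the set of tensors of rank at most $R$. Abo, Ottaviani, and Peterson [1] conjectured that, apart from a list of exceptions,

$$\dim\sigma_R=\min\bigl(R(K+m),\,IJK\bigr). \tag{1.4}$$

It is likewise expected that strict inequality in (1.2) implies generic uniqueness, again with listed exceptions [2, 5]. This has been verified by computer for $IJK\le15000$ [5]. The dimension of $\sigma_R$ is known for $I=J=K$ [11]. By a theorem of Massarenti and Mella [12], generic uniqueness for $R$ terms follows if $\dim\sigma_{R+1}=(R+1)(K+m)$.

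For tall tensors with $3\le I\le J\le K\le R$, the closest general results that we know of are the sufficient conditions

$$R\le \frac{IJK}{K+m}-K\qquad\text{and}\qquad R\le K+\frac{m-\sqrt{(I-J)^2+4K}}{2}. \tag{1.5}$$

The first is due to Strassen [13] and Bocci, Chiantini, and Ottaviani [2]; see also [14]. The second is due to Domanov and De Lathauwer [8]. The first bound may also be applied after discarding slices, but even then it never exceeds $(\sqrt{IJ}-\sqrt m)^2$.

### 1.3. This paper.

We assume that

$$I\le J\le 2^{I/5},\qquad 800J\le K\le (I-1)(J-1). \tag{1.6}$$

These conditions force $I>800$; we have not optimized the constants. The range of $K$ extends all the way to the value at which the known result for $R\le K$ takes over.

Under (1.6) we prove (1.4) for every $R$, and we prove generic uniqueness whenever

$$R(K+m)+m\le IJK. \tag{1.7}$$

At most one value of $R$ satisfies (1.2) but not (1.7), and we do not decide uniqueness for that value. There is no such value unless the remainder of $IJK$ on division by $K+m$ is smaller than $m$.

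Section 2 treats third-order tensors, and section 3 treats higher orders. As in [1, 13], we study tangent spaces and split the tall mode into blocks. The passage from tangent spaces to uniqueness adapts the contact locus argument of [3, 4]. The new ingredient is the construction in section 2.3, which handles a block without any loss from rounding.

*Notation.* Vectors are written as italic capitals, matrices as boldface capitals, tensors as calligraphic capitals, and subspaces in sans serif. The entries of $A_r$ are $a_{ir}$. Standard basis vectors are denoted by $E_i$, and the matrices $\mathbf E_{ij}=E_iE_j^T$ are called *cells*.

## 2. The third-order case.

### 2.1. A sufficient condition for uniqueness.

Let $\mathbf V_r=A_rB_r^T$, and let

$$\mathsf T_r=\{\dot AB_r^T+A_r\dot B^T:\dot A\in\mathbb C^I,\ \dot B\in\mathbb C^J\}.$$

If $\mathbf V_r\neq0$, this space has dimension $m+1$ and contains $\mathbf V_r$. For $s\le R$ and $C_1,\dots,C_s\in\mathbb C^k$, define

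$$\mathsf S(R,k,s)=\sum_{r=1}^s\mathsf T_r\circ C_r+\sum_{r=1}^R\mathbf V_r\circ\mathbb C^k .$$

Its dimension is at most $\min(sm+Rk,\,IJk)$. We call the triple $(R,k,s)$ *independent* if the dimension is generically $sm+Rk$, and *spanning* if it is generically $IJk$. Each property amounts to the nonvanishing of a minor, so one example suffices to establish it.

The space $\mathsf S=\mathsf S(R,K,R)$ is the image of the differential of (1.1). Hence its generic dimension is $\dim\sigma_R$ (Terracini's lemma).

LEMMA 2.1. *Let $R\le(I-1)(J-1)$. Suppose that, for some component vectors and some $C_0\in\mathbb C^K$,*

$$\dim(\mathsf S+\mathsf T_1\circ C_0)=R(K+m)+m. \tag{2.1}$$

*Then* (1.1) *is generically unique.*

*Proof.* The dimension in (2.1) is the largest possible. It is therefore attained generically, and by symmetry the index 1 may be replaced by any $r$. Normalize $a_{1r}=b_{1r}=1$. With Theorem 1.3, we obtain a dense Zariski open set $\Omega$ of $R$-tuples of rank-1 tensors on which the following hold:

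1. $\dim\mathsf S=R(K+m)$.
2. If $\mathbf X\in\mathsf T_r$ and $\mathbf X\circ\mathbb C^K\subset\mathsf S$, then $\mathbf X$ is a multiple of $\mathbf V_r$.
3. The $\mathbf V_r$ are linearly independent, and their multiples are the only rank-1 matrices in their span.

By property 1, $\dim\sigma_R=R(K+m)$. The tuples outside $\Omega$, including those with zero terms, form a set of smaller dimension. Thus a generic $\mathcal T$ is a smooth point of $\sigma_R$, and all its decompositions in at most $R$ terms lie in $\Omega$.

Take two such decompositions, $\sum_r\mathbf V_r\circ C_r=\sum_r\mathbf V'_r\circ C'_r$. By property 1, summation maps a neighborhood of either tuple biholomorphically onto a neighborhood of $\mathcal T$ in $\sigma_R$. For $\lambda$ near $(1,\dots,1)$ we can therefore write

$$\sum_r\lambda_r\mathbf V_r\circ C_r=\sum_r\mathbf V'_r(\lambda)\circ C'_r(\lambda), \tag{2.2}$$

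where the tuple on the right is holomorphic in $\lambda$ and lies in $\Omega$.

Both sides have the same space $\mathsf S$, namely the tangent space of $\sigma_R$. The left side shows that this space does not depend on $\lambda$. Differentiating the inclusion $\mathbf V'_r(\lambda)\circ\mathbb C^K\subset\mathsf S$ and applying property 2, we find that every partial derivative of $\mathbf V'_r(\lambda)$ is a multiple of $\mathbf V'_r(\lambda)$. The $(1,1)$ entry is constant, so these derivatives vanish.

Differentiating (2.2) now shows that each $\mathbf V_r$ lies in the span of the $\mathbf V'_r$. By property 3, the two families coincide up to order. Their linear independence then gives $C_r=C'_r$. $\square$

### 2.2. Splitting the tall mode.

LEMMA 2.2.

(a) *Independence of $(R,k,s)$ is preserved when $R$ and $s$ decrease, and spanning is preserved when they increase, as long as $s\le R$.*

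(b) *Suppose that $\sum_i s_i\le R$. If all the triples $(R,k_i,s_i)$ are independent, then so is $(R,\sum_i k_i,\sum_i s_i)$. The same holds for spanning.*

(c) *If all the triples $(R,k_i,s_i)$ are independent, $\sum_i k_i=K$, and $\sum_i s_i\ge R+1$, then* (2.1) *holds for some choice of the vectors.*

*Proof.* Part (a) is immediate. For (b), choose generic $\mathbf V_1,\dots,\mathbf V_R$. Assign to each summand of $\bigoplus_i\mathbb C^{k_i}$ its own set of $s_i$ indices $r$, and take the corresponding $C_r$ generic in that summand. The resulting space is a direct sum of generic spaces $\mathsf S(R,k_i,s_i)$.

For (c), we may assume that $\sum_i s_i=R+1$. Cut the list $1,2,\dots,R,1$ into consecutive segments of lengths $s_i$. Since $s_i\le R$, no segment repeats an index. Proceed as in (b), and let $C_0$ be the vector assigned to the second occurrence of 1. $\square$

The next lemma is a variant of Strassen's construction [13]. It is wasteful in general, and we will apply it only to a small corner of the tensor.

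LEMMA 2.3. *Let $2\le 2d\le\min(I,J)$ and $R=IJ-dm$. Then $(R,k,s)$ is independent for $s\le\min(R,\,2d\lfloor k/2\rfloor)$.*

*Proof.* The triple $(R,1,0)$ is independent. By Lemma 2.2, it suffices to treat $(R,2,2d)$.

For $r\le2d$, take $\mathbf V_r=\mathbf E_{rr}$ and pairwise independent vectors $C_r\in\mathbb C^2$. For the other $\mathbf V_r$, take the $R-2d$ independent rank-1 matrices

$$\mathbf E_{ij},\qquad \mathbf E_{i,2u-1}-\mathbf E_{i,2u},\qquad \mathbf E_{2u-1,j}-\mathbf E_{2u,j}\qquad(i,j>2d,\ 1\le u\le d),$$

and let $\mathsf P$ be their span. Suppose that

$$\sum_{r\le2d}\bigl[(\dot A_rE_r^T+E_r\dot B_r^T)\circ C_r+\mathbf E_{rr}\circ\Gamma_r\bigr]\in\mathsf P\otimes\mathbb C^2,\qquad \dot a_{rr}=\dot b_{rr}=0 .$$

Position $(r,r)$ gives $\Gamma_r=0$. For distinct $r,r'\le2d$, position $(r,r')$ gives $\dot a_{rr'}C_{r'}+\dot b_{r'r}C_r=0$. For $i>2d$, the sum of positions $(i,2u-1)$ and $(i,2u)$ gives $\dot a_{i,2u-1}C_{2u-1}+\dot a_{i,2u}C_{2u}=0$. The columns $j>2d$ are treated in the same way. Hence all the unknowns vanish. $\square$

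### 2.3. Blocks of maximal rank.

Fix $k\le s$ and put $q=\lfloor s/k\rfloor$. We first construct sparse linear systems in which the constraints come in groups of $k$, and only the last group can contain redundant ones.

Let $\mathbb F$ be a field of rational functions over $\mathbb C$. Its indeterminates include the entries of $C_1,\dots,C_s\in\mathbb F^k$ and the entries of further vectors $L=(l_1,\dots,l_s)^T$, called *weights*. For a weight $L$, define $\mathbf Z_L:\mathbb F^s\to\mathbb F^k$ by

$$\mathbf Z_LX=\sum_{r=1}^s l_rx_rC_r .$$

A weight is *fresh* for a subspace if the subspace has a basis that does not involve the entries of that weight.

A permutation $\pi$ of $1,\dots,s$ acts on $\mathbb F$ by permuting the index $r$ of the indeterminates. It acts on $\mathbb F^s$ by $(\pi X)_{\pi(r)}=\pi(x_r)$, and entrywise on $\mathbb F^k$. These actions commute with every $\mathbf Z_L$. A subspace of $(\mathbb F^s)^n$ is *symmetric* if it is invariant under all $\pi$.

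LEMMA 2.4. *Let $\mathsf M\subset\mathbb F^s$ be symmetric, let $\mathsf N\subset\mathbb F^k$, and let $L$ be fresh for both. Then the map $\mathsf M\to\mathbb F^k/\mathsf N$ induced by $\mathbf Z_L$ has maximal rank.*

*Proof.* Let the $b$ columns of $\mathbf M$ be a basis of $\mathsf M$. Some $b$ rows of $\mathbf M$ are independent, so by symmetry any $b$ rows are. Let $\mathbf Q$ represent the surjection $X\mapsto\sum_r x_rC_r \bmod\mathsf N$. Choose both matrices free of $L$, and put $\rho=\min(b,\,k-\dim\mathsf N)$.

Take a nonzero $\rho\times\rho$ minor of $\mathbf Q$, with column set $\tau$, and a nonzero $\rho\times\rho$ minor of $\mathbf M$ with row set $\tau$. By the Cauchy–Binet formula, the corresponding minor of $\mathbf Q\operatorname{diag}(L)\mathbf M$ contains $\prod_{r\in\tau}l_r$ with a nonzero coefficient. $\square$

In the next lemma, an *equation* in $X_1,\dots,X_n\in\mathbb F^s$ sets a sum of terms $\lambda\mathbf Z_LX_\nu$ equal to zero, where the $\lambda$ are nonzero complex numbers. It consists of $k$ scalar constraints, and it *uses* the pairs $(L,\nu)$ that appear in it. Imposing equations and projecting onto one of the $X_\nu$ both preserve symmetry.

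LEMMA 2.5. *Let $\mathsf K\subset(\mathbb F^s)^n$ be a symmetric subspace that places no constraint on the $X_\nu$ with $\nu\le n/2$. Suppose that $q+4\lfloor\log_2n\rfloor+1$ fresh weights are available. Then there are $\lfloor\dim\mathsf K/k\rfloor$ main equations and one closing equation $\mathbf Z_LX_1=0$, all formed with these weights, such that the following hold.*

(i) *The main equations have full row rank on $\mathsf K$. Together with the closing equation, they have no nonzero solution in $\mathsf K$.*

(ii) *No pair is used twice.*

(iii) *If an equation uses $(L,\alpha)$ in its first term and $(L',\nu)$ in another term, then no equation uses $(L,\nu)$.*

*Proof.* Let $\mathsf M_\nu$ be the projection onto $X_\nu$ of the elements of $\mathsf K$ with $X_{\nu+1}=\dots=X_n=0$. It is symmetric, and it equals $\mathbb F^s$ if $\nu\le n/2$. Rescale each $X_\nu$ by $\eta^{-\nu}$. A suitably normalized echelon basis of the rescaled space $\mathsf K$ is polynomial in $\eta$, and at $\eta=0$ it is a basis of $\bigoplus_\nu\mathsf M_\nu$. So if (i) holds for this direct sum, it holds for the rescaled space for all but finitely many $\eta\in\mathbb C$. The rescaling can be absorbed in the coefficients $\lambda$. We may thus assume that $\mathsf K=\bigoplus_\nu\mathsf M_\nu$.

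Regard $1,\dots,n$ as a binary tree in which the children of $\nu$ are $2\nu$ and $2\nu+1$, when these are at most $n$. The leaves are the nodes $\nu>n/2$. Reserve weights $G_1,\dots,G_q$, one closing weight, and four weights for each depth $0,\dots,\lfloor\log_2n\rfloor-1$.

We work from the leaves to the root, and each equation will lower the dimension by exactly $k$. After node $\nu$ has been treated, the solutions on its subtree will project injectively onto a symmetric space $\mathsf N_\nu$ of vectors $X_\nu$, with $\dim\mathsf N_\nu<k$. The weights of all smaller depths will be fresh for $\mathsf N_\nu$. All rank claims below follow from Lemma 2.4.

At a leaf $\nu$, impose $\mathbf Z_{G_i}X_\nu=0$ for $1\le i\le\lfloor\dim\mathsf M_\nu/k\rfloor$.

Now let $\nu$ be an internal node, let $\alpha=2\nu$ and $\beta=2\nu+1$, and let $L_1,\dots,L_4$ be the weights of its depth. If $\beta>n$, put $\mathsf N_\beta=0$ and omit the term in $X_\beta$. First impose $\mathbf Z_{G_i}X_\nu=0$ for $i<q$. This confines $X_\nu$ to a space of dimension in $[k,2k)$, which $\mathbf Z_{G_q}$ maps onto $\mathbb F^k$.

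If $\dim\mathsf N_\alpha+\dim\mathsf N_\beta<k$, impose

$$\mathbf Z_{L_1}X_\alpha+\mathbf Z_{L_2}X_\beta+\mathbf Z_{G_q}X_\nu=0 .$$

The sum of the first two terms is injective on $\mathsf N_\alpha\oplus\mathsf N_\beta$.

Otherwise, impose

$$\mathbf Z_{L_1}X_\alpha+\mathbf Z_{L_2}X_\beta=0,\qquad \mathbf Z_{L_3}X_\beta+\mathbf Z_{G_q}X_\nu=0 .$$

The first of these equations has rank $k$ and determines $X_\alpha$ from $X_\beta$. It confines $X_\beta$ to a symmetric space of dimension less than $k$, on which $\mathbf Z_{L_3}$ is injective.

In both cases, the equation containing $G_q$ has rank $k$, and the solutions are determined by $X_\nu$. They form a space of dimension less than $2k$. If the dimension is at least $k$, impose $\mathbf Z_{L_4}X_\nu=0$ as well. This completes node $\nu$.

At the root, the closing equation has no nonzero solution in $\mathsf N_1$, which proves (i). Property (ii) is clear from the construction. For (iii), note that $L_1$ is used only with even nodes of the next depth, and $L_3$ only with odd nodes of the next depth. $\square$

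We now use these systems to absorb the waste in Lemma 2.3.

PROPOSITION 2.6. *Let $800\le I\le J\le2^{I/5}$, $2\le k\le m+1$, and $1\le s/k\le I/500$. For every $R\ge s$, the generic dimension of $\mathsf S(R,k,s)$ is $\min(sm+Rk,\,IJk)$.*

*Proof.* By Lemma 2.2(a), it suffices to prove independence for $R=IJ-\lceil sm/k\rceil$ and spanning for $R=IJ-\lfloor sm/k\rfloor$. Put

$$I_0=\lfloor I/13\rfloor,\qquad J_0=\lfloor J/13\rfloor,\qquad p=3q(I_0+J_0-2),\qquad R_0=I_0J_0-p .$$

We have $I_0\ge I/14$, $J_0\ge J/14$, $q\le I/500$, $s\le IJ/250$, and $4\log_2I\le I/20$. It follows that

$$6q\le I_0,\qquad s<2qk\le6q\lfloor k/2\rfloor,\qquad s+p\le0.068\,IJ_0\le I_0J_0, \tag{2.3}$$

$$q+4\log_2I+1\le J_0-1,\qquad 2q+4\log_2(IJ)+1\le I-I_0-1, \tag{2.4}$$

$$\lceil (p+1)/q\rceil\le6J_0\le(J-J_0)/2 . \tag{2.5}$$

Normalize $a_{1r}=b_{1r}=1$ and consider

$$\mathcal D=\sum_{r=1}^s\bigl[(\dot A_rB_r^T+A_r\dot B_r^T)\circ C_r+\mathbf V_r\circ\Gamma_r\bigr],\qquad \dot a_{1r}=\dot b_{1r}=0 .$$

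There are $s(m+k)$ scalar unknowns. We group them into the vectors $\Gamma_r$, the vectors $X_i=(\dot a_{ir})_{r\le s}$ for $i\ge2$, and the vectors $Y_j=(\dot b_{jr})_{r\le s}$ for $j\ge2$. Steps 1–4 construct a linear system in these unknowns. Steps 5 and 6 realize it by a choice of rank-1 matrices.

*Step 1: the corner.* By (2.3) and Lemma 2.3 with $d=3q$, the triple $(R_0,k,s)$ is independent for matrices of size $I_0\times J_0$. Take $R_0$ normalized rank-1 matrices $\mathbf V_r^0$ of this size, whose factors have indeterminate entries $a_{ir},b_{jr}$ for $i,j\ge2$. Complete them to a basis with $p$ cells. For $r\le s$, the matrix $\mathbf V^0_r$ will be the upper left corner of $\mathbf V_r$.

Expand the corner of $\mathcal D$ in this basis, with coefficients in $\mathbb F^k$. Set the coefficients of $\mathbf V_1^0,\dots,\mathbf V_s^0$ equal to zero. These $s$ equations just express the $\Gamma_r$ in terms of the other unknowns of the corner. Let $\Psi_1,\dots,\Psi_p$ be the coefficients of the $p$ cells. If these vanish too, then all unknowns of the corner vanish, by independence.

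*Step 2: the remaining rows.* Apply Lemma 2.5 to the unconstrained unknowns $X_{I_0+1},\dots,X_I$, with $X_{I_0+1}$ at the root. As weights use the vectors $(b_{jr})_{r\le s}$ with $2\le j\le J_0$, of which there are enough by (2.4). Impose the $e=\lfloor s(I-I_0)/k\rfloor$ main equations. Do not impose the closing equation, but denote its left side by $\Psi_{p+1}$.

Let $\mathsf H$ be the solution space of the equations imposed so far, in all unknowns other than the $Y_j$ with $j>J_0$. Then

$$\dim\mathsf H=s(I+J_0-2)-ke,$$

and $\Psi=(\Psi_1,\dots,\Psi_{p+1})$ is injective on $\mathsf H$.

*Step 3: coupling.* Make the indices $j>J_0$ the nodes of a second tree, and take $q$ new weights. By (2.5), we can assign to $u=1,\dots,p+1$ distinct pairs $(F_u,j_u)$, where $F_u$ is one of these weights and $j_u$ is a leaf. Impose

$$\Psi_u+\mathbf Z_{F_u}Y_{j_u}=0,\qquad u=1,\dots,p+1. \tag{2.6}$$

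Each leaf occurs at most $q$ times, and $qk\le s$. Repeated use of Lemma 2.4 shows that the map $\Phi:(Y_j)_{j>J_0}\mapsto(\mathbf Z_{F_u}Y_{j_u})_u$ is surjective. The solutions of all the equations so far therefore project bijectively onto $\mathsf K=\Phi^{-1}(\Psi(\mathsf H))$, and

$$\dim\mathsf K=sm-k(e+p+1).$$

The system is invariant under permutations of $1,\dots,s$, so $\mathsf K$ is symmetric. It constrains only the leaves.

*Step 4: the remaining columns.* Apply Lemma 2.5 to $\mathsf K$, with new weights. Adding the main equations gives a system of $s+\lfloor sm/k\rfloor$ equations. Its solution space has dimension $sm-k\lfloor sm/k\rfloor$, so it has full row rank. If $k$ does not divide $sm$, we may also add the closing equation. In either case we get a system of $s+\lceil sm/k\rceil$ equations with full column rank.

Fix one of these two systems. Give the indeterminates complex values that preserve its rank and the basis of step 1.

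*Step 5: realization by linear functionals.* Assign a distinct row $i\ge I_0+2$ to each weight of steps 3 and 4. This is possible by (2.4). For $r\le s$, put $a_{ir}=\varepsilon l_r$ if row $i$ has been assigned to $L$. Set all remaining entries of $A_r$ and $B_r$ outside the corner equal to zero.

The corner of $\mathcal D$ does not depend on $\varepsilon$. Outside it, the mode-3 vectors $D_{ij}$ of $\mathcal D$ satisfy

$$D_{ij}=\mathbf Z_LX_i+O(\varepsilon)\quad\text{if } i>I_0 \text{ and column } j \text{ supplies the weight } L \text{ in step 2},$$

$$D_{ij}=\varepsilon\,\mathbf Z_LY_j\quad\text{if } j>J_0\text{ and row } i \text{ is assigned to } L.$$

Replace each term $\mathbf Z_LX_i$ of the system by the corresponding $D_{ij}$, and each term $\mathbf Z_LY_j$ by $\varepsilon^{-1}D_{ij}$. For a small $\varepsilon\ne0$, the system keeps its full rank. Each equation now sets to zero a linear functional on $\mathbb C^{I\times J}$, applied to all $k$ slices of $\mathcal D$.

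Extend the basis of step 1 by the cells outside the corner. By Lemma 2.5(ii) and the choice of pairs in (2.6), the functionals involve disjoint sets of coordinates in this basis. Let $\mathsf P$ be their common kernel. Its codimension is the number of equations. The map from the unknowns to the class of $\mathcal D$ in

$$(\mathbb C^{I\times J}/\mathsf P)\otimes\mathbb C^k \tag{2.7}$$

is injective or surjective, according to the system that was fixed.

*Step 6: rank-1 generators.* A basis of $\mathsf P$ consists of two kinds of matrices. The first are the basis matrices that no functional uses, all of which have rank 1. The second have the form

$$\mathbf G=\lambda\mathbf E_{ij}+\lambda'\mathbf E_{i'j'},$$

and link the first term of an equation to each of its other terms.

For each such $\mathbf G$, one of the cells $\mathbf E_{ij'}$ and $\mathbf E_{i'j}$ is an unused basis matrix. For the equations of the two trees, this is Lemma 2.5(iii). For (2.6), the cell belonging to $\Psi_u$ lies in a row $i\le I_0+1$, and no cell of such a row is used beyond column $J_0$.

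After interchanging the two terms if necessary, assume that $\mathbf E_{ij'}$ is unused. Replace $\mathbf G$ by the rank-1 matrix

$$(E_i+\eta\lambda'E_{i'})(E_{j'}+\eta\lambda E_j)^T=\mathbf E_{ij'}+\eta\,\mathbf G+\eta^2\lambda\lambda'\mathbf E_{i'j}. \tag{2.8}$$

The resulting space $\mathsf P_\eta$ is spanned by the unused basis matrices and by the matrices $\mathbf G+\eta\lambda\lambda'\mathbf E_{i'j}$. For small $\eta\neq0$ it has the same dimension as $\mathsf P$, and it tends to $\mathsf P$ as $\eta\to0$. Hence the map to (2.7) remains injective, respectively surjective, when $\mathsf P$ is replaced by $\mathsf P_\eta$.

Take the rank-1 generators of $\mathsf P_\eta$ as $\mathbf V_{s+1},\dots,\mathbf V_R$. Then $R=s+\dim\mathsf P$ is the required value, and we have the required example. $\square$

### 2.4. Generic uniqueness condition.

We can now prove the main result.

THEOREM 2.7. *Let $I\le J\le2^{I/5}$ and $800J\le K\le(I-1)(J-1)$.*

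(a) *For every $R$, we have $\dim\sigma_R=\min\bigl(R(I+J+K-2),\,IJK\bigr)$.*

(b) *Decomposition* (1.1) *is generically unique if*

$$R\le\frac{IJK-(I+J-2)}{I+J+K-2}.$$

*Proof.* Put

$$R_1=\Bigl\lfloor\frac{IJK-m}{K+m}\Bigr\rfloor,\qquad R_2=\Bigl\lfloor\frac{IJK}{K+m}\Bigr\rfloor,\qquad R_3=\Bigl\lceil\frac{IJK}{K+m}\Bigr\rceil .$$

A partial sum of a unique decomposition is unique. In view of Lemma 2.2(a), it therefore suffices to prove (b) for $R_1$ and (a) for $R_2$ and $R_3$.

Let $R$ be one of these three numbers, and put $h=IJ-R$. Since $K+m<IJ$, we have $IJK/(K+m)<IJ-m$. This gives $h\ge m$ and $R_1\le IJ-m-1=(I-1)(J-1)$. From $R\ge R_1$ we get

$$\frac hm<\frac{IJ+1}{K+m}+\frac1m\le\frac{I}{800}+\frac1m .$$

Write $K=\sum_i k_i$, where $2\le k_1\le m+1$ and all other $k_i$ equal $m$. Put $s_i=\lfloor hk_i/m\rfloor$ when treating $R_1$ or $R_2$, and $s_i=\lceil hk_i/m\rceil$ when treating $R_3$. Only $s_1$ is affected by the rounding. Since $I>800$,

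$$1\le \frac{s_i}{k_i}\le\frac I{800}+\frac1m+\frac12\le\frac I{500}.$$

Also $s_i\le IJ/250\le R$, because $h\le IJ/400+1$. Proposition 2.6 thus applies to every triple $(R,k_i,s_i)$.

For $R_1$ and $R_2$, we have $s_im\le hk_i$, so these triples are independent. The sum $\sum_i s_i=\lfloor hK/m\rfloor$ is at least $R+1$ for $R=R_1$, and at least $R$ for $R=R_2$. In the first case, Lemmas 2.2(c) and 2.1 give generic uniqueness. In the second, Lemma 2.2(a), (b) shows that $(R,K,R)$ is independent.

For $R_3$, we have $s_im\ge hk_i$, so the triples are spanning. Here $\sum_i s_i=\lceil hK/m\rceil\le R$, and Lemma 2.2 shows that $(R,K,R)$ is spanning. $\square$

*Example* 1. Let $I=J=2000$ and $K=2\cdot10^6$. Condition (1.3) allows $R\le2{,}000{,}000$. The second bound in (1.5) allows $R\le2{,}000{,}584$. The first, after slices have been discarded optimally, allows about $3{,}751{,}000$ terms. Theorem 2.7 and (1.2) show that generic uniqueness holds if and only if $R\le3{,}992{,}019$.

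## 3. The fourth-order case and higher orders.

Consider $(I_1\times\cdots\times I_t\times K)$-tensors with $t\ge3$. Order the first $t$ modes so that $I=I_1\le J=I_2$ are the two largest of their dimensions. In this section we put

$$\Pi=\prod_{n=1}^tI_n,\qquad m=\sum_{n=1}^t(I_n-1).$$

The necessary condition (1.2) becomes $R(K+m)\le\Pi K$. For $t=3$, the condition of [7, Theorem 3.2] requires $R\le K$.

THEOREM 3.1. *Let $J\le2^{I/5}$ and $400\,t\,\Pi/I\le K\le\Pi-m-1$. Then $\dim\sigma_R=\min(R(K+m),\,\Pi K)$ for every $R$. The decomposition in $R$ rank-1 terms is generically unique if $R(K+m)+m\le\Pi K$.*

*Proof.* Replace the $\mathbf V_r$ by rank-1 tensors of order $t$, and the $\mathsf T_r$ by their tangent spaces, which have dimension $m+1$. Lemmas 2.1 and 2.2 hold with the same proofs, with $\Pi-m-1$ in place of $(I-1)(J-1)$. The hypotheses imply that $I>400t$ and $m+1\le tJ$.

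We claim that Proposition 2.6 holds for $1\le s/k\le I/(250t)$, with $\Pi$ in place of $IJ$ in its conclusion. We still have $s\le IJ/250$ and $q\le I/500$, so (2.3)–(2.5) remain valid.

Identify a matrix with its outer product with $E_1$ in modes $3,\dots,t$, and keep the matrices $\mathbf V_1,\dots,\mathbf V_s$ of the earlier proof. Each pair $\alpha=(n,i)$ with $3\le n\le t$ and $2\le i\le I_n$ contributes a new unknown $Y_\alpha\in\mathbb F^s$. Regard $\alpha$ as an additional column, whose cells have index $i$ in mode $n$ and index 1 in the other modes among $2,\dots,t$. In a row assigned to the weight $L$, the entry of $\mathcal D$ in this column is $\varepsilon\mathbf Z_LY_\alpha$, just as for a column $j>J_0$.

Include the new columns in the second tree, keeping the $j_u$ of (2.6) among the original columns and at leaves. The tree has fewer than $tJ\le IJ$ nodes, so (2.4) supplies enough weights. All other new cells are unused. Steps 1–5 are then unchanged.

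Step 6 has one new case. A generator $\mathbf G$ may link cells $(i,\alpha)$ and $(i',\nu)$ of the second tree whose columns belong to different modes. Let their coefficients be $\lambda$ and $\lambda'$. By Lemma 2.5(iii), we may assume that $(i,\nu)$ is unused. The cells $(i,1)$ and $(i',1)$ are also unused, since step 2 avoids column 1.

Write $E_\alpha$ and $E_\nu$ for the basis vectors belonging to the two columns in their respective modes. Take the rank-1 tensor with factor $E_i+\eta\lambda'E_{i'}$ in mode 1, factor $E_1+\eta\lambda E_\alpha$ in the mode of $\alpha$, factor $E_1+E_\nu$ in the mode of $\nu$, and factor $E_1$ elsewhere. Modulo unused cells, it equals $\eta\mathbf G+O(\eta^2)$. It can therefore take the place of (2.8), which proves the claim.

Finally, repeat the proof of Theorem 2.7, defining $R_1,R_2,R_3$ with $\Pi$ in place of $IJ$ and putting $h=\Pi-R$. We obtain $h\ge m$, $R_1\le\Pi-m-1$, and

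$$\frac{s_i}{k_i}\le\frac I{400t}+\frac1m+\frac12\le\frac I{250t}.$$

As before, $h\le IJ/400+1$ and $s_i\le IJ/250\le R$. The rest of the argument is identical. $\square$

## 4. Conclusion.

For the dimensions in Theorems 2.7 and 3.1, the rank need not be bounded by the tall dimension. The CANDECOMP is generically unique as soon as the number of entries exceeds the number of parameters by at least $m$, and all secant varieties have the expected dimension. The proof splits the tall mode into blocks and, within each block, collects the rounding remainders along binary trees.

We have not decided uniqueness when the excess lies between $0$ and $m-1$. Tensors that are small or nearly cubic, or for which $J>2^{I/5}$, are not covered. Unlike the condition of [7], ours does not come with a method for computing the components.
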